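# Mismatched Decoding on Gaussian Vector Channels: Minimum Energy per Bit, Exact Low-Power Capacity and Lossless Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies arbitrary codebooks on the real Gaussian vector channel with matrix $H$, under nearest-neighbor decoding with a different matrix $\hat H$. It is shown that if no two-word code performs better than it does on a given matched Gaussian channel, then no code of any size or length does. This determines the minimum energy per bit for every pair $(H,\hat H)$. For almost every pair, the mismatch capacity is found exactly at all powers below a positive threshold. When this capacity is positive and $\hat H$ has full column rank, the dispersion, the third-order term and the reliability function above the critical rate are found in the same range. At arbitrary power, and again for $\hat H$ of full column rank, the mismatch capacity equals the Shannon capacity if and only if the product of $\hat H$ with the linear MMSE filter of the water-filling input is symmetric and positive semidefinite. A similar criterion decides when the comparison bound is tight. Finally, the leading term of the mismatch capacity is obtained for smooth memoryless channels with smooth nondegenerate metrics, under a moment condition, as the inputs are confined to a shrinking ball.

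## I. Introduction

A receiver that knows the channel only approximately often decodes as though its estimate were exact. Random coding gives detailed guarantees for such a receiver. In particular, Scarlett, Martinez and Guillén i Fàbregas [1] obtained error exponents and second-order rates that remain valid for continuous alphabets. These results leave open whether a better codebook could do more with the same decoder. Even the mismatch capacity is known only in special cases [2].

This paper gives matching achievability and converse results for Gaussian vector channels decoded with the wrong channel matrix. At low power, they cover almost every channel and estimate. At general power, they identify the cases in which mismatch is free and the cases in which the converse used here is tight. The capacity in the remaining cases is not determined.

### A. System Setup

Except in Section V, the channel is
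$$Y_i=Hx_i+Z_i,\qquad i=1,\dots,n, \tag{1}$$
where $H\in\mathbb R^{r\times d}$ and the $Z_i\sim N(0,I_r)$ are independent. A code consists of $M$ equiprobable codewords, each satisfying $\sum_i|x_i|^2\le nP$ with $P>0$. The decoder outputs
$$\hat m=\arg\min_{j}\sum_{i=1}^n\big|y_i-\hat Hx_i^{(j)}\big|^2, \tag{2}$$
with ties broken uniformly at random. The codebook may depend on both $H$ and $\hat H$.

The mismatch capacity $C_{\rm M}(P)$ is the supremum of the rates attainable with vanishing average error probability. We write $M^*(n,\epsilon)$ for the largest size of a code with error probability at most $\epsilon$, and $E(R)$ for the best error exponent at rate $R$.

### B. Notation

Sequences are written in bold, and matrices act on them symbol by symbol. The Euclidean norm is $|\cdot|$, and the operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. We write $[c]^+=\max\{c,0\}$, and $\mathsf Q$ is the Gaussian tail function. Logarithms are natural.

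The Shannon capacity of the channel with matrix $B$ is
$$C(B,P)=\max_{K\succeq0,\ \operatorname{tr}K\le P}\tfrac12\log\det(I+BKB^T).$$
For $B\ne0$, the maximizer is the unique water-filling covariance $K_B$. We denote its range by $V_B$, and the associated linear MMSE filter by
$$G_B=K_BB^T(I+BK_BB^T)^{-1}.$$
The singular value decomposition shows that $B$ is injective on $V_B$, that $G_B$ has range $V_B$, and that $G_B^T$ has range $BV_B$.

### C. Overview of Known Results

The standard achievable rates are the generalized mutual information and the LM rate [3]–[5]. The latter is attained by cost-constrained random coding [1]. Rates of this kind have been evaluated for multiple-antenna channels [6] and for channels with intersymbol interference [7]. Ganti, Lapidoth and Telatar [5] studied the wideband limit and gave lower bounds on the mismatch capacity per unit cost.

These rates can be improved. Lapidoth [8] showed that product codebooks remove the loss caused by wrongly weighted parallel channels, and superposition coding gives further gains [9], [10]. Csiszár and Narayan [3] considered the question of when mismatch causes no loss at all.

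Converse results are scarcer. A claimed converse for binary inputs was refuted in [11], and its errors were located in [12]. Single-letter upper bounds were obtained by Asadi Kangarshahi and Guillén i Fàbregas [13] and by Somekh-Baruch [14], [15]. The closest work to ours is [14], which introduces an auxiliary receiver that succeeds whenever the mismatched receiver does. The implication (ii)⇒(iii) in Theorem 1 is an instance of that idea. The new steps are the construction of the auxiliary channel from a condition on pairs of codewords, and the determination of when the resulting bound is attained.

### D. Contributions

1. Section II proves a non-asymptotic comparison between mismatched and matched Gaussian channels. It gives the minimum energy per bit for every $(H,\hat H)$.
2. Section III determines $C_{\rm M}(P)$ below a positive power threshold for almost every $(H,\hat H)$. If this capacity is positive and $\hat H$ has full column rank, the second-order rate of [1] is optimal in this range, as is its error exponent above the critical rate.
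3. Section IV treats arbitrary power, with $\hat H$ of full column rank. It gives necessary and sufficient conditions for $C_{\rm M}$ to equal the Shannon capacity, and for it to equal the comparison bound.
4. Section V shows that the LM rate is optimal to first order at small peak amplitude, for general channels and metrics satisfying smoothness, moment and nondegeneracy conditions.

## II. A Comparison Theorem

Define
$$f(x)=\frac{\big([\langle\hat Hx,Hx\rangle]^+\big)^2}{|\hat Hx|^2},\qquad g=\sup_{|x|=1}f(x), \tag{3}$$
with $f(x)=0$ when $\hat Hx=0$. Also define
$$\mathcal B=\big\{B\in\mathbb R^{r\times d}:\ \langle\hat Hx,(B-H)x\rangle\ge0\text{ for all }x\big\}. \tag{4}$$
When $f(x)>0$, the code $\{x,-x\}$ of length one has error probability $\mathsf Q(\sqrt{f(x)})$. Thus $f$ describes the performance of two-word codes. In general it is not a quadratic form.

### A. Main Result

**Theorem 1.** *For any $d\times d$ matrix $\Gamma\succeq0$, the following are equivalent:*

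*(i) $f(x)\le\langle x,\Gamma x\rangle$ for all $x$.*

*(ii) Some $B\in\mathcal B$ satisfies $B^TB\preceq\Gamma$.*

*(iii) For every code of every length, the error probability under (1)–(2) is at least the maximum-likelihood (ML) error probability of the same code on the channel with matrix $\Gamma^{1/2}$.*

*Proof.* The codes $\{x,-x\}$ show that (iii) implies (i).

Assume (i), which can be written as
$$\langle\hat Hx,Hx\rangle\le|\hat Hx|\,|\Gamma^{1/2}x|\quad\text{for all }x. \tag{5}$$
We seek $B=O\Gamma^{1/2}$ with $\|O\|\le1$. Let $\Lambda$ range over the positive semidefinite matrices of unit trace. The minimax theorem gives
$$\max_{\|O\|\le1}\min_\Lambda\operatorname{tr}\big(\Lambda\hat H^T(O\Gamma^{1/2}-H)\big)=\min_\Lambda\Big(\|\Gamma^{1/2}\Lambda\hat H^T\|_*-\operatorname{tr}(\Lambda\hat H^TH)\Big), \tag{6}$$
and (ii) follows if this value is nonnegative.

Fix $\Lambda$, and put $R_1=\Lambda^{1/2}\hat H^T\hat H\Lambda^{1/2}$ and $R_2=\Lambda^{1/2}\Gamma\Lambda^{1/2}$. By the polar decomposition, the nuclear norm in (6) equals $\operatorname{tr}(R_1^{1/2}R_2R_1^{1/2})^{1/2}$. We use the basis from the Fuchs–Caves characterization of quantum fidelity [16]. If $R_1\succ0$, let
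$$L=R_1^{-1/2}(R_1^{1/2}R_2R_1^{1/2})^{1/2}R_1^{-1/2},$$
so that $LR_1L=R_2$. Let $e_i$ be orthonormal eigenvectors of $L$ with eigenvalues $\mu_i\ge0$, and set $x_i=\Lambda^{1/2}e_i$. Then
$$\sum_ix_ix_i^T=\Lambda,\qquad|\hat Hx_i|^2=\langle e_i,R_1e_i\rangle,\qquad|\Gamma^{1/2}x_i|^2=\mu_i^2\langle e_i,R_1e_i\rangle.$$
Summing (5) over these vectors yields
$$\operatorname{tr}(\Lambda\hat H^TH)\le\sum_i\mu_i\langle e_i,R_1e_i\rangle=\operatorname{tr}(LR_1)=\operatorname{tr}(R_1^{1/2}R_2R_1^{1/2})^{1/2}.$$
If $R_1$ is singular, the same bound holds with $R_1+\delta I$ in its place, and we let $\delta\to0$. This proves (ii).

Now assume (ii). The channel $\boldsymbol U=B\boldsymbol x+\boldsymbol Z$ is degraded from the channel with matrix $\Gamma^{1/2}$, so it suffices to construct a decoder for $\boldsymbol U$. Let $\pi(m|\boldsymbol y)$ be the probability that (2) outputs $m$, and define
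$$\tilde\pi(m|\boldsymbol u)=\pi\big(m\,\big|\,\boldsymbol u+(H-B)\boldsymbol x^{(m)}\big).$$
For almost every $\boldsymbol u$, none of these $M$ shifted points produces a tie between codewords with different images under $\hat H$.

Fix such a $\boldsymbol u$. Suppose that codewords $\boldsymbol x$ and $\boldsymbol x'$ both have positive weight under $\tilde\pi$, with $\hat H\boldsymbol x\ne\hat H\boldsymbol x'$. Each strictly beats the other at its own shifted point. Adding the two inequalities gives
$$\big\langle\hat H(\boldsymbol x-\boldsymbol x'),(H-B)(\boldsymbol x-\boldsymbol x')\big\rangle>0,$$
which contradicts (4). Hence all codewords of positive weight have the same image under $\hat H$. Each has weight equal to the reciprocal of the number of codewords with that image, so $\sum_m\tilde\pi(m|\boldsymbol u)\le1$.

Thus $\tilde\pi$ is a randomized decoder, possibly with erasures. Since $\boldsymbol U+(H-B)\boldsymbol x=H\boldsymbol x+\boldsymbol Z$, its success probability equals that of (2). This proves (iii). ∎

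Taking $\Gamma=B^TB$ gives the *comparison bound*
$$C_{\rm M}(P)\le\overline C(P)\triangleq\min_{B\in\mathcal B}C(B,P). \tag{7}$$
The minimum exists because $C(B,P)$ is continuous and tends to infinity with $\|B\|$. Since $H\in\mathcal B$, we have $\overline C(P)\le C(H,P)$.

### B. Minimum Energy per Bit

**Theorem 2.** *For every $H$, $\hat H$ and $P$,*
$$\tfrac12\log(1+gP)\le C_{\rm M}(P)\le\tfrac d2\log\Big(1+\frac{gP}d\Big). \tag{8}$$
*Hence the mismatch capacity per unit energy is $g/2$. Equivalently, $(E_b/N_0)_{\min}=(\log2)/g$.*

*Proof.* The upper bound follows from Theorem 1 with $\Gamma=gI$.

For the lower bound, fix a unit vector $v$ with $f(v)>0$. Use codewords $x_i=c_iv$ with $\sum_ic_i^2=nP$. The rule (2) then maximizes $\sum_ic_iT_i$ over the codebook, where
$$T_i=\langle\hat Hv,Y_i\rangle/|\hat Hv|.$$
Given the transmitted word, $T_i$ is Gaussian with mean $\sqrt{f(v)}\,c_i$ and unit variance. So (2) is exactly ML decoding of a spherical code on a scalar Gaussian channel with signal-to-noise ratio (SNR) $f(v)P$. Such codes achieve $\frac12\log(1+f(v)P)$ [17]. Take the supremum over $v$. ∎

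The comparison also identifies optimal codes of finite size. Mulgund [18] proved that the regular simplex minimizes the ML error probability on the scalar Gaussian channel, among codes with $M$ words, a per-codeword energy limit and unrestricted length. Suppose that $f(v)=g>0$ for a unit vector $v$, and that $n\ge M-1$. The preceding proof then shows that a regular simplex sent along $v$ minimizes the error probability under (2).

## III. Exact Results at Low Power

### A. Capacity, Second-Order Rate and Error Exponent

We call $(H,\hat H)$ *regular* if there are a unit vector $v$ and a number $g_2\in[0,g)$ such that
$$f(x)\le g\langle v,x\rangle^2+g_2\big(|x|^2-\langle v,x\rangle^2\big)\quad\text{for all }x. \tag{9}$$
In that case we set $P_0=1/g_2-1/g\in(0,\infty]$.

**Proposition 1.** *For all $r$ and $d$, Lebesgue-almost every pair $(H,\hat H)$ either has $g=0$ or is regular.*

*Proof.* See Appendix A. ∎

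If $g=0$, then $C_{\rm M}(P)=0$ for all $P$ by (8). The next theorem covers the regular pairs.

**Theorem 3.** *Let $(H,\hat H)$ be regular, and write $S=gP$.*

1. *For $P\le P_0$,*
$$C_{\rm M}(P)=\tfrac12\log(1+S). \tag{10}$$
2. *Suppose that $P<P_0$ and $\hat H$ has full column rank. For each $\epsilon\in(0,1)$,*
$$\log M^*(n,\epsilon)=nC_{\rm M}(P)-\sqrt{n\mathsf V}\,\mathsf Q^{-1}(\epsilon)+\tfrac12\log n+O(1), \tag{11}$$
*where $\mathsf V=S(S+2)/(2(1+S)^2)$.*
3. *Under the assumptions of part 2, and for $0<R<C_{\rm M}(P)$, the exponent $E(R)$ is at most the sphere-packing exponent of the scalar Gaussian channel with SNR $S$. Equality holds at and above the critical rate of that channel.*

*Proof.* Apply Theorem 1 to the quadratic form in (9). The comparison channel consists of parallel channels with power gains $g,g_2,\dots,g_2$. For $P\le P_0$, water-filling uses only the first, so its capacity is $\frac12\log(1+S)$. Together with (8), this proves part 1. Parts 2 and 3 are proved in Appendix B. ∎

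For inputs on the line spanned by $v$, the decoding metric equals the scalar likelihood up to a power and a factor depending only on the input. The parameter $s$ and the auxiliary cost in [1] absorb these two differences. With a Gaussian input on this line, the bounds of [1] therefore reduce to the matched scalar bounds. Theorem 3 shows that no codebook improves on the resulting second-order rate, or on the exponent above the critical rate.

The mismatch loss here is usually positive. If $\hat H$ has full column rank, the Cauchy–Schwarz inequality gives $g<\|H\|^2$ unless $\hat Hu$ is a positive multiple of $Hu$ for some top right singular vector $u$ of $H$.

### B. Examples

*Phase offset with unequal branch gains.* Let $\hat H=\operatorname{diag}(h_1,h_2)$ with $h_1>h_2>0$. Let $H$ be $\hat H$ followed by a rotation through $\theta\in(0,\pi/2)$. Then $f(x)=|\hat Hx|^2\cos^2\theta$, and
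$$C_{\rm M}(P)=\tfrac12\log\big(1+h_1^2P\cos^2\theta\big)\quad\text{for }P\le P_0=\frac{h_2^{-2}-h_1^{-2}}{\cos^2\theta}. \tag{12}$$

*One inverted branch.* Let $\hat H=I_2$ and $H=\operatorname{diag}(1,-h)$ with $h>0$. Then $f(x)\le x_1^2$, so $P_0=\infty$. The mismatch capacity is $\frac12\log(1+P)$ at every power, however large $h$ is.

## IV. Arbitrary Power

Throughout this section, $\hat H$ has full column rank.

### A. Main Results

**Theorem 4.** *Let $H\ne0$, and let $\hat H$ have full column rank. Then $C_{\rm M}(P)=C(H,P)$ if and only if $\hat HG_H$ is symmetric and positive semidefinite.*

For example, suppose that $H$ is square and water-filling uses every mode. The invertible estimates that cause no loss are then exactly the matrices $\Theta G_H^{-1}$ with $\Theta\succ0$. They form a cone of dimension $d(d+1)/2$, which in general moves with $P$. Diagonal $H$ and $\Theta$ give the Gaussian analogue of the parallel-channel example in [8].

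**Theorem 5.** *Let $g>0$, let $\hat H$ have full column rank, and let $B$ be any minimizer in (7). Then the bilinear form*
$$\Omega(u,u')=\langle\hat Hu,(H-B)u'\rangle,\qquad u,u'\in V_B, \tag{13}$$
*is antisymmetric. Moreover, $C_{\rm M}(P)=\overline C(P)$ if and only if $\Omega=0$.*

An antisymmetric form vanishes on a line, which explains the exact solution in Theorem 3. We prove Theorems 4 and 5 using one achievability lemma and one converse lemma.

### B. A Layered Ensemble

**Lemma 1.** *Let $B\ne0$. Suppose that $\hat HG_B$ is symmetric and positive semidefinite, and that the form (13) vanishes on $V_B$. Then $C_{\rm M}(P)\ge C(B,P)$.*

*Proof.* Symmetry of $\hat HG_B$ implies that $\hat HV_B=BV_B$. Call this space $\mathcal Y$, and let $k$ be its dimension. Restrict the input to $V_B$, write $u=Bx$, and define $T$ on $\mathcal Y$ by $TBx=\hat Hx$.

The decoder uses only the projection of the output onto $\mathcal Y$. Since (13) vanishes, that projection is $y=u+z$ with white noise $z$. The decoding metric is $\langle Tu,y\rangle-\frac12|Tu|^2$. We work on $\mathcal Y$ from now on.

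Put $\Sigma=I+BK_BB^T$. Both $I-\Sigma^{-1}=BG_B$ and $T(I-\Sigma^{-1})=\hat HG_B$ are positive definite. Diagonalizing them simultaneously gives a basis $w_1,\dots,w_k$ such that
$$I-\Sigma^{-1}=\sum_{i=1}^kw_iw_i^T,\qquad Tw_i=\lambda_iw_i,\qquad\lambda_1\ge\dots\ge\lambda_k>0.$$
Define $\Sigma_i^{-1}=I-\sum_{l>i}w_lw_l^T$. Then $\Sigma=\Sigma_0\succeq\dots\succeq\Sigma_k=I$.

Let $\xi_i\sim N(0,\Sigma_{i-1}-\Sigma_i)$ be independent, and put $u_i=\xi_1+\dots+\xi_i$, with $u_0=0$. The signal $u=u_k$ has covariance $BK_BB^T$. Given the first $i$ layers, the output has the density $p_i(y|u_i)$ of $N(u_i,\Sigma_i)$. Define
$$\imath_i=\log\frac{p_i(y|u_i)}{p_{i-1}(y|u_{i-1})},\qquad I_i=\mathbb E[\imath_i]>0.$$
Then $\sum_iI_i=C(B,P)$.

We claim that there are functions $a$ and $b$ such that
$$\langle Tu,y\rangle-\tfrac12|Tu|^2=\sum_{i=1}^k\lambda_i\imath_i+a(\xi_1,\dots,\xi_k)+b(y). \tag{14}$$
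It suffices to compare the terms that are bilinear in $\xi_j$ and $y$. The identity
$$\Sigma_j^{-1}(\Sigma_{j-1}-\Sigma_j)=w_jw_j^T\Sigma_{j-1}$$
shows that $\Sigma_j^{-1}\xi_j$ is parallel to $w_j$. Hence the vector that multiplies $y$ and involves $\xi_j$ in $\sum_i\lambda_i\imath_i$ is
$$\lambda_j\Sigma_j^{-1}\xi_j+\sum_{i>j}\lambda_iw_iw_i^T\xi_j=T\Big(\Sigma_j^{-1}+\sum_{i>j}w_iw_i^T\Big)\xi_j=T\xi_j.$$
This proves (14), with $a$ quadratic.

We now use superposition coding, as in [9], [10], with $k$ layers. Fix a small $\delta>0$ and set $R_i=I_i-3\delta$. Generate a tree in which each node at depth $i-1$ has $\lfloor e^{nR_i}\rfloor$ children. Each child independently carries $n$ i.i.d. copies of $\xi_i$. A path represents the sum of its sequences. Below, a superscript $n$ denotes a sum over time.

Consider competing paths that leave the transmitted path at depth $j$, and fix $m\ge j$. Conditional on the transmitted path and the output, each competing segment from depth $j$ to depth $m$ satisfies
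$$\mathbb E\Big[\exp\sum_{i=j}^m\imath_i^n\Big]=1.$$
By Markov's inequality and the union bound, with probability tending to one, every such segment has
$$\sum_{i=j}^m\imath_i^n\le n\Big(\sum_{i=j}^mR_i+\delta\Big)\le n\Big(\sum_{i=j}^mI_i-2\delta\Big).$$
By the law of large numbers, the corresponding sum for the transmitted path is at least $n(\sum_{i=j}^mI_i-\delta)$, again with probability tending to one. Every partial sum starting at $j$ therefore favors the transmitted path by at least $n\delta$. The $\lambda_i$ are positive and nonincreasing, so summation by parts gives an advantage of at least $n\lambda_k\delta$ in $\sum_i\lambda_i\imath_i^n$.

The function $a$ is handled as an auxiliary cost, following [1]. Call a path admissible if it meets the power constraint and $|a^n-n\mathbb E[a]|\le n\lambda_k\delta/3$. The probability of admissibility tends to $1/2$. On the events above, an admissible transmitted path beats every admissible competitor.

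Consequently, for some $\epsilon_n\to0$, an expected fraction $\frac12-o(1)$ of the paths are admissible and have conditional error probability at most $\epsilon_n$ against admissible competitors. Keep these paths in a suitable realization of the tree. The rate tends to $C(B,P)-3k\delta$, and $\delta$ is arbitrary. ∎

### C. A Converse by Coupling

**Lemma 2.** *Suppose that $C_{\rm M}(P)=C(B,P)$ for some nonzero $B\in\mathcal B$. Then*
$$\Theta=\big(I+(H-B)G_B\big)^T\hat HG_B$$
*is symmetric and positive semidefinite.*

*Proof.* Take codes with vanishing error probability and rates tending to $C(B,P)$. Let $\boldsymbol X$ be uniform on the codebook and $\boldsymbol Y$ the output of (1). Let $\boldsymbol X'$ have the law of $\boldsymbol X$, with arbitrary dependence on $(\boldsymbol X,\boldsymbol Y)$.

The difference $|\boldsymbol Y-\hat H\boldsymbol X|^2-|\boldsymbol Y-\hat H\boldsymbol X'|^2$ is positive only on an error event. Also, $\mathbb E|\boldsymbol Y-\hat H\boldsymbol X|^4=O(n^2)$. The Cauchy–Schwarz inequality and the equality of the two laws give
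$$\mathbb E\langle\hat H\boldsymbol X',\boldsymbol Y\rangle\le\mathbb E\langle\hat H\boldsymbol X,\boldsymbol Y\rangle+o(n). \tag{15}$$

To construct $\boldsymbol X'$, we use the principle that good codes imitate Gaussian inputs below their design SNR (cf. [19]). Write $K=K_B$ and $G=G_B$. By Theorem 1 and Fano's inequality,
$$I(\boldsymbol X;B\boldsymbol X+\boldsymbol Z)\ge nC(B,P)-o(n). \tag{16}$$
The Gaussian maximum-entropy bound and uniqueness of $K$ then imply $\frac1n\sum_i\mathbb E[X_iX_i^T]\to K$.

For $\gamma\in[0,1]$, define
$$\boldsymbol U_\gamma=\sqrt\gamma B\boldsymbol X+\boldsymbol Z,\qquad\Sigma_\gamma=I+\gamma BKB^T,\qquad G_\gamma=\sqrt\gamma KB^T\Sigma_\gamma^{-1},$$
and let $\boldsymbol m_\gamma=\mathbb E[\boldsymbol X|\boldsymbol U_\gamma]$. The I-MMSE identity [20] states that
$$\frac d{d\gamma}I(\boldsymbol X;\boldsymbol U_\gamma)=\tfrac12\mathbb E|B(\boldsymbol X-\boldsymbol m_\gamma)|^2.$$
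Convergence of the second moments gives, uniformly in $\gamma$,
$$\mathbb E|B(\boldsymbol X-G_\gamma\boldsymbol U_\gamma)|^2=n\frac d{d\gamma}\log\det\Sigma_\gamma+o(n).$$
By orthogonality of the conditional mean,
$$\frac n2\log\det\Sigma_\gamma-I(\boldsymbol X;\boldsymbol U_\gamma)=\frac12\int_0^\gamma\mathbb E|B(\boldsymbol m_t-G_t\boldsymbol U_t)|^2dt+o(n). \tag{17}$$
By (16), this is $o(n)$ at $\gamma=1$, and hence at every $\gamma\le1$. We draw two conclusions.

First, $B$ is injective on $V_B$, and the component of $\boldsymbol X$ orthogonal to $V_B$ has mean energy $o(n)$. So, along a subsequence and for almost every $\gamma$,
$$\mathbb E|\boldsymbol m_\gamma-G_\gamma\boldsymbol U_\gamma|^2=o(n). \tag{18}$$

Second, the left side of (17) equals, up to $o(n)$, the divergence $D$ of the law of $\boldsymbol U_\gamma$ from $N(0,\Sigma_\gamma)^{\otimes n}$. Talagrand's inequality [21] bounds the squared quadratic Wasserstein distance between these laws by $2\|\Sigma_\gamma\|D=o(n)$.

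Fix $\gamma$ satisfying (18) and an orthogonal $r\times r$ matrix $O$. Let $\boldsymbol\zeta$ be standard Gaussian. By gluing couplings, we obtain $\boldsymbol U$ and $\boldsymbol U'$, both with the law of $\boldsymbol U_\gamma$, such that
$$\mathbb E|\boldsymbol U-\Sigma_\gamma^{1/2}\boldsymbol\zeta|^2+\mathbb E|\boldsymbol U'-\Sigma_\gamma^{1/2}O\boldsymbol\zeta|^2=o(n).$$
Draw $\boldsymbol X$ and $\boldsymbol X'$ conditionally independently from the posteriors given $\boldsymbol U$ and $\boldsymbol U'$, respectively. Set $\boldsymbol Y=\boldsymbol U+(H-\sqrt\gamma B)\boldsymbol X$, so that $(\boldsymbol X,\boldsymbol Y)$ obeys (1).

On the left side of (15), conditional independence allows us to replace each codeword by its posterior mean. Apply (18), divide by $n$, and let $n\to\infty$ and then $\gamma\to1$. With $\Sigma=I+BKB^T$, this gives
$$\operatorname{tr}(\Sigma^{1/2}\Theta\Sigma^{1/2}O)\le\operatorname{tr}(H^T\hat HK).$$
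On the other hand, since $B\in\mathcal B$ and $K-G\Sigma G^T\succeq0$,
$$\operatorname{tr}(H^T\hat HK)-\operatorname{tr}(\Theta\Sigma)=\operatorname{tr}\big((H-B)^T\hat H(K-G\Sigma G^T)\big)\le0.$$
Maximizing over $O$ shows that the nuclear norm of $\Sigma^{1/2}\Theta\Sigma^{1/2}$ is at most its trace. This forces it, and hence $\Theta$, to be symmetric and positive semidefinite. ∎

### D. Proofs of Theorems 4 and 5

Theorem 4 follows from Lemmas 1 and 2 with $B=H$.

For Theorem 5, note that $B\ne0$ because $g>0$. Since $K_B$ is unique, the envelope theorem shows that $C(\cdot,P)$ is differentiable at $B$, with gradient $G_B^T$. The constraint (4) is a linear matrix inequality, and $H+\hat H$ is strictly feasible. The necessary Karush–Kuhn–Tucker conditions therefore give $\Lambda\succeq0$ such that
$$G_B^T=\hat H\Lambda,\qquad\operatorname{tr}\big(\Lambda\hat H^T(B-H)\big)=0. \tag{19}$$
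The first identity shows that $\Lambda$ has range $V_B$, and that $\hat HG_B=\hat H\Lambda\hat H^T$ is symmetric and positive semidefinite. The second identity and (4) show that $\Omega(u,u)=0$ on $V_B$. Thus $\Omega$ is antisymmetric.

If $\Omega=0$, Lemma 1 gives $C_{\rm M}(P)=\overline C(P)$. Conversely, if this equality holds, Lemma 2 shows that
$$G_B^T(H-B)^T\hat HG_B=\Theta-\hat HG_B$$
is symmetric. Since $G_B$ has range $V_B$, the form $\Omega$ is both symmetric and antisymmetric, and so vanishes. ∎

As an example, return to the phase offset of Section III-B. Every $B\in\mathcal B$ satisfies $|Bx|^2\ge f(x)$, so $B=\hat H\cos\theta$ is a minimizer in (7). For $P>P_0$ we have $V_B=\mathbb R^2$ and $\Omega\ne0$. The comparison bound is therefore tight exactly when $P\le P_0$. If $h_1=h_2$, it is strict at every positive power.

## V. General Channels at Small Amplitude

Consider a memoryless channel with inputs in $\mathbb R^d$, an arbitrary output alphabet, and transition law $w(x,y)W_0(dy)$, where $w(0,y)=1$. The decoder maximizes $\prod_iq(x_i,y_i)$ for a positive metric $q$. Write $\ell(x,y)=\log q(x,y)-\log q(0,y)$, and let $\mathbb E_0$ denote expectation under $W_0$.

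We make two assumptions:

1. Near $x=0$, the functions $w$ and $\ell$ are twice continuously differentiable in $x$. There, $w$, $1/w$ and the first and second derivatives of $w$ and $\ell$ are bounded in norm by a function $e(y)$ with $\mathbb E_0[e(Y)^4]<\infty$.
2. The covariance matrix $N$ of $\nabla_x\ell(0,Y)$ under $W_0$ is positive definite.

Define $J=\mathbb E_0[\nabla_x\ell(0,Y)\nabla_xw(0,Y)^T]$.

**Theorem 6.** *Under these assumptions, the mismatch capacity subject to $|x_i|\le A$ satisfies, as $A\to0$,*
$$C_{\rm M}=\frac{A^2}2\max_{|v|=1}\frac{([\langle v,Jv\rangle]^+)^2}{\langle v,Nv\rangle}+O(A^{13/6}). \tag{20}$$
*The LM rate with a binary input attains the leading term.*

*Proof.* See Appendix C. ∎

For ML decoding, both $J$ and $N$ equal the Fisher information matrix, and (20) is the classical weak-input formula (cf. [22]). The theorem also covers memoryless fading with an imperfect estimate. Let $(H,\hat H)$ in (1)–(2) be bounded random matrices, drawn independently at each use and independently of the input and noise. Include $\hat H$ in the output. Then $J=\mathbb E[\hat H^TH]$ and $N=\mathbb E[\hat H^T\hat H]$, and (20) applies whenever $N\succ0$.

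## VI. Discussion and Conclusion

For Gaussian vector channels, two-word codes determine the minimum energy per bit under mismatch. For almost every channel and estimate, they also determine the capacity at low power. When the estimate has full column rank, Theorems 4 and 5 decide at every power whether mismatch is free and whether the comparison bound is tight.

When the form (13) is nonzero, we have shown that the bound is strict, but we have not found the capacity. This case includes the scalar complex channel with a phase offset $\theta\in(0,\pi/2)$.

### Extension to Complex Channels with a Calibrated Phase

Complex channels form a null set among real ones, so they need a separate statement. Let $H$ and $\hat H$ be complex, with noise $\mathcal{CN}(0,I)$. Suppose that the receiver may be set in advance to use $e^{j\alpha}\hat H$ for any common phase $\alpha$. Define $g$ and regularity using
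$$f_c(x)=|\langle\hat Hx,Hx\rangle|^2/|\hat Hx|^2,$$
with $|\langle v,x\rangle|^2$ in (9). Appendix A applies with Hermitian matrices, so almost every complex pair is regular.

For each $\alpha$, the function (3) of the associated real channel is at most $f_c$. Theorem 1 therefore bounds the capacity by $\log(1+gP)$ for $P\le P_0$. Conversely, for any unit vector $u$ with $f_c(u)>0$, a suitable $\alpha$ makes (2) the ML decoder for complex spherical codes along $u$, with SNR $f_c(u)P$. For regular pairs and $P\le P_0$, the supremum over $\alpha$ of the mismatch capacity is thus $\log(1+gP)$.

### Extension to Intersymbol Interference

Consider a real scalar channel with a finite impulse response, a decoder that assumes another one, and observation of the full convolution. Let $h(\omega)$ and $\hat h(\omega)\not\equiv0$ be the two frequency responses, and set
$$g=\sup_{\omega:\,\hat h(\omega)\ne0}\frac{\big([\operatorname{Re}\,\hat h(\omega)^*h(\omega)]^+\big)^2}{|\hat h(\omega)|^2}.$$
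For the convolution matrices of any block length, Parseval's identity and the Cauchy–Schwarz inequality give $f(x)\le g|x|^2$. Theorem 1, applied to the whole block, bounds the capacity per unit energy by $g/2$. Long windowed sinusoids make $f(x)/|x|^2$ approach $g$. Using them as the vector $v$ in Theorem 2, with guard intervals, shows that the capacity per unit energy is exactly $g/2$.

## Appendix

### A. Proof of Proposition 1

Fix a pair with $g>0$. Let $\mathcal S$ be the closure of $\{x:f(x)\ge1\}$, and define
$$\psi(\Pi)=\min_{x\in\mathcal S}\langle x,\Pi x\rangle,\qquad\Pi\succ0.$$
This function is concave, and $\psi(I)=1/g$.

Suppose first that $\psi$ has a second-order Taylor expansion at $I$. Let $v/\sqrt g$ be a minimizer for $\Pi=I$. The gradient there must be $vv^T/g$. Hence, for some $c>0$, all sufficiently small symmetric $E$ and all $x\in\mathcal S$,
$$|x|^2+\langle x,Ex\rangle\ge\psi(I+E)\ge\frac{1+\langle v,Ev\rangle}g-c\|E\|_F^2.$$
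Write $\alpha=\langle v,x\rangle$, and choose $E=-t(xx^T-\alpha^2vv^T)/|x|^2$. Then $\langle v,Ev\rangle=0$ and $\|E\|_F^2=t^2(1-\alpha^4/|x|^4)\le t^2$. Since $|x|^2\ge1/g$, a sufficiently small fixed $t\in(0,1)$ gives
$$|x|^2-\frac1g\ge\frac{|x|^4-\alpha^4}{|x|^2}\,(t-cgt^2)\ge\frac t2\,(|x|^2-\alpha^2).$$
By homogeneity, (9) holds with $g_2=g(1-t/2)$.

By Alexandrov's theorem, a concave function has a second-order expansion almost everywhere. For invertible $T$, replacing $(H,\hat H)$ by $(HT,\hat HT)$ replaces $\psi(\Pi)$ by $\psi(T^{-T}\Pi T^{-1})$. Therefore $(HT,\hat HT)$ is regular for almost every $T$.

The set of nonregular pairs with $g>0$ is semialgebraic, hence measurable. Multiplication by a fixed invertible $T$ preserves null sets and the condition $g>0$. Fubini's theorem now shows that this set has measure zero. ∎

### B. Proof of Parts 2 and 3 of Theorem 3

Since $\hat H$ has full column rank, $f$ attains its maximum on the unit sphere, and (9) forces $f(v)=g$. As in Theorem 2, every scalar spherical code can be used with its ML error probability at SNR $S$. Such codes attain the right side of (11) [23]. They also attain the sphere-packing exponent at and above the critical rate [17]. By Theorem 1, it remains to prove the converses for the parallel channel with power gains $g,g_2,\dots,g_2$. Write $C=\frac12\log(1+S)$.

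*Second- and third-order terms.* Use the product reference distribution that is $N(0,1+S)$ on the first subchannel and $N(0,1)$ on the others. Let $L_{\boldsymbol x}$ be the log-likelihood ratio of the output law for $\boldsymbol x$ against this reference. Since the decoding regions are disjoint, every code has error probability at least
$$\min_{\boldsymbol x}\mathbb P_{\boldsymbol x}\big[L_{\boldsymbol x}\le\log M-\tfrac12\log n\big]-n^{-1/2}. \tag{21}$$

Suppose that $\boldsymbol x$ has energy $nP-\tau$ on the first subchannel, and therefore at most $\tau$ on the others. Direct calculation gives
$$\mathbb E[L_{\boldsymbol x}]\le nC-\Delta\tau,\qquad\sigma_{\boldsymbol x}^2\triangleq\operatorname{Var}[L_{\boldsymbol x}]=n\mathsf V+O(\tau),\qquad\sigma_{\boldsymbol x}^2\ge\frac{nS^2}{2(1+S)^2},$$
where $\Delta=\frac12\big(g/(1+S)-g_2\big)$. This is positive because $P<P_0$.

In particular, $\sigma_{\boldsymbol x}=\sqrt{n\mathsf V}+O(\tau/\sqrt n)$. For bounded $z$ and large $n$, it follows that $z\sqrt{n\mathsf V}-\Delta\tau\le z\sigma_{\boldsymbol x}$, uniformly in $\boldsymbol x$. By rotational invariance, $L_{\boldsymbol x}$ has the law of a sum of $n$ i.i.d. terms with uniformly bounded third moments. The Berry–Esseen theorem gives
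$$\mathbb P_{\boldsymbol x}\big[L_{\boldsymbol x}\le nC-z\sqrt{n\mathsf V}\big]\ge\mathsf Q(z)-O(n^{-1/2}).$$
Take $z=\mathsf Q^{-1}(\epsilon+c/\sqrt n)$ with $c$ sufficiently large. Then (21) gives the upper bound in (11).

*Error exponent.* Shannon's sphere-packing exponent [17] has the variational form
$$E_{\rm sp}(R)=\min_{a,\sigma:\ a^2S\le\sigma^2(e^{2R}-1)}\tfrac12\big((1-a)^2S+\sigma^2-1-\log\sigma^2\big).$$
Fix $0<R'<R$ and a minimizer $(a,\sigma)$ at rate $R'$. Stationarity under a common scaling of $a$ and $\sigma$ gives $a^2S+\sigma^2=1+aS$. Since $R'<C$, we also have $a^2\le\sigma^2$. These two facts imply $a\le1$, and hence $a^2S+\sigma^2\le1+S$.

Form a test channel by multiplying the signal on every subchannel by $a$, and changing the noise variance on the first to $\sigma^2$. Since $g_2(a^2S+\sigma^2)\le g$, water-filling still uses only the first subchannel. The test channel thus has capacity at most $R'$. By the strong converse for parallel Gaussian channels, its error probability at rate $R$ tends to one.

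For every codeword, the divergence of the test channel from the comparison channel is at most $nE_{\rm sp}(R')$. Data processing applied to the error event gives $E(R)\le E_{\rm sp}(R')$. Let $R'\to R$. ∎

### C. Proof of Theorem 6

Set $\hat H=N^{1/2}$ and $H=N^{-1/2}J$, so that the maximum in (20) is the number $g$ in (3). Let $\bar\ell(x,y)=\ell(x,y)-\mathbb E_0[\ell(x,Y)]$. Taylor's theorem and the envelope assumption give, uniformly over $x,x',x''$ in the ball of radius $A$,
$$\begin{aligned}
\mathbb E[\bar\ell(x',Y)\mid X=x]&=\langle x',Jx\rangle+O(A^3),\\
\mathbb E[\bar\ell(x',Y)\bar\ell(x'',Y)\mid X=x]&=\langle x',Nx''\rangle+O(A^3),\\
\mathbb E\big[\sup\nolimits_{x'}|\bar\ell(x',Y)|^3\mid X=x\big]&=O(A^3).
\end{aligned} \tag{22}$$
Bounding relative entropy by the $\chi^2$ divergence also gives
$$D\big(W(\cdot|x)\,\|\,W(\cdot|x')\big)\le c|x-x'|^2, \tag{23}$$
where $W$ is the channel law. Here and below, $c$ is a constant independent of $n$ and $A$.

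*Achievability.* For any $s\ge0$ and cost $a$, the LM rate [1], [5] is at least
$$\mathbb E\log\frac{q(X,Y)^se^{a(X)}}{\mathbb E[q(\overline X,Y)^se^{a(\overline X)}\mid Y]},$$
where $\overline X$ is an independent copy of the input. Take equiprobable inputs $\pm Av$ and $a(x)=-s\mathbb E_0[\ell(x,Y)]$. For input $\pm Av$, the logarithm equals $\pm sT-\log\cosh(sT)$, where $T=\frac12(\bar\ell(Av,Y)-\bar\ell(-Av,Y))$. Since $\log\cosh t\le t^2/2$, (22) shows that the rate is at least
$$A^2\big(s\langle v,Jv\rangle-\tfrac12s^2\langle v,Nv\rangle\big)-O(A^3).$$
Optimizing $s$ and $v$ gives $gA^2/2-O(A^3)$.

*Converse.* Fix a small $A$ and codes with vanishing error probability. Fano's inequality and (23) give $\log M\le cnA^2+o(n)$.

We replace the metric by a Gaussian one, using Lindeberg's method with a smoothed maximum (cf. [24]). Let $b(\boldsymbol x)=\sum_i\mathbb E_0[\ell(x_i,Y)]$. For functions $u_1,\dots,u_n$ on the ball and $\beta\ge1$, define
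$$F(u_1,\dots,u_n)=\frac1\beta\log\sum_{\boldsymbol x'\in\text{codebook}}\exp\Big(\beta b(\boldsymbol x')+\beta\sum_iu_i(x_i')\Big).$$
This exceeds the maximum of $b(\boldsymbol x')+\sum_iu_i(x_i')$ by an amount between $0$ and $(\log M)/\beta$. As a function of one argument $u_i$, it equals a constant plus
$$\mathbb E_\pi[u_i]+\tfrac\beta2\operatorname{Var}_\pi[u_i]+O(\beta^2\sup|u_i|^3),$$
where the probability measure $\pi$ depends only on the other arguments.

Conditional on the transmitted word $\boldsymbol X$, replace $u_i=\bar\ell(\cdot,Y_i)$ by $\langle\hat H\,\cdot\,,HX_i+Z_i\rangle$, one index at a time, with independent standard Gaussian $Z_i$. By (22), the total change in $\mathbb E[F]$ is at most $cn\beta^2A^3$.

Before the replacement, the expected maximum metric exceeds that of the transmitted word by $o(n)$. Indeed, the difference vanishes on correct decoding and has second moment $O(n^2)$. By (22), the replacement changes the expected metric of the transmitted word by $O(nA^3)$. Choose $\beta=A^{-1/3}$. Then every $\boldsymbol X'$ with the law of $\boldsymbol X$ satisfies
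$$\mathbb E\langle\hat H(\boldsymbol X-\boldsymbol X'),H\boldsymbol X+\boldsymbol Z\rangle\ge-cnA^{7/3}-o(n). \tag{24}$$

By Theorem 1, some $B\in\mathcal B$ has $\|B\|\le\sqrt g$. For $\delta>0$, put $\boldsymbol U=(B+\delta\hat H)\boldsymbol X+\boldsymbol Z$ and $\boldsymbol m=\mathbb E[\boldsymbol X|\boldsymbol U]$. Let $\boldsymbol X'$ be a conditionally independent posterior sample given $\boldsymbol U$. The left side of (24) then equals
$$\mathbb E\big\langle\hat H(\boldsymbol X-\boldsymbol m),(H-B-\delta\hat H)(\boldsymbol X-\boldsymbol m)\big\rangle\le-\delta\,\mathbb E|\hat H(\boldsymbol X-\boldsymbol m)|^2.$$
Since $N\succ0$, we obtain $\mathbb E|\boldsymbol X-\boldsymbol m|^2\le cnA^{7/3}/\delta+o(n)$.

Finally, $\boldsymbol U$ and the true output $\boldsymbol Y$ are conditionally independent given $\boldsymbol X$. Using $\prod_iW(\cdot|m_i)$ as a reference distribution, (23) gives $I(\boldsymbol X;\boldsymbol Y|\boldsymbol U)\le c\,\mathbb E|\boldsymbol X-\boldsymbol m|^2$. Therefore
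$$\log M\le I(\boldsymbol X;\boldsymbol U)+I(\boldsymbol X;\boldsymbol Y|\boldsymbol U)+o(n)\le\frac{nA^2}2\big(\sqrt g+\delta\|\hat H\|\big)^2+\frac{cnA^{7/3}}\delta+o(n).$$
Taking $\delta=A^{1/6}$ proves (20). ∎
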